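# Lazy Training Preserves Undetectable Backdoors

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser et al. (2022) planted white-box undetectable backdoors in models with frozen random features. They asked whether other training algorithms can be backdoored, and whether such backdoors can survive gradient descent. We answer both questions positively for ReLU networks of any fixed depth with all layers trained in the lazy regime. Under the Learning With Errors assumption, we construct an initialization that is indistinguishable from the Gaussian one, yet a secret key gives any input any label in every network near that initialization. At polynomial width, the perturbation can be any inverse polynomial in the dimension, far below what an efficient attacker without the key can achieve.

## 1 Introduction

Neural networks are often trained by one party and deployed by another. This allows the trainer to insert a *backdoor*: the model behaves normally, but the holder of a secret key can control its predictions by slightly modifying the input. A backdoor is *white-box undetectable* if no efficient auditor can tell the model from an honest one, even after reading all of its weights.

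Goldwasser et al. (2022) showed that such backdoors can be created by tampering only with the randomness of the learner. Their two white-box constructions, for random Fourier features and for one layer of random ReLU features, hide the secret in a layer that is never trained. In their Section 1.1, they ask whether other popular training algorithms can be backdoored, and to what extent white-box undetectable backdoors can be made persistent to gradient descent.

We approach these questions through the work of Wang et al. (2022) on adversarial examples. They prove that in two-layer networks trained in the lazy regime, a gradient step of length $O(1/\sqrt d)$ flips the prediction at a unit-norm input. For these networks, a backdoor is therefore of interest only if it needs much less than $1/\sqrt d$. Their method also suggests how to obtain persistence. They establish a vulnerability at initialization and transfer it to a whole ball of weights at once, with no reference to the training dynamics. This leads us to ask: *can an initialization hide a vulnerability that is much more severe than the natural one, and that no lazy training removes?*

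We show that it can. Our contributions are the following.

1. We give a sampler for the initial weights of a ReLU network of any fixed depth. Under the standard Learning With Errors (LWE) assumption, it is indistinguishable from Gaussian initialization.
2. The key holder can give every input either label with a perturbation of size $\eta$. The same perturbed input works for all weights within distance $\rho$ of the initialization, provided that the width is $\tilde\Omega((\rho^2+d)d^2/\eta^4)$.
3. Honest lazy networks are robust at radius $\tilde\Omega(\mu/\sqrt d)$ at points of margin $\mu\le\sqrt d$ when $\rho=O(\mu)$. An efficient outsider cannot attack the backdoored network below that radius either.

Section 2 gives the setup and reviews earlier work. Section 3 states the results, Section 4 presents the construction and outlines its analysis, and Section 5 concludes. Complete proofs are in Appendix A.

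## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\lfloor u\rceil$ for a nearest integer vector to $u$. Two integers $L,K\ge1$ are fixed, and $d$ is sufficiently large. Constants $c,C>0$ depend only on $L$ and $K$. The symbol $\mathrm{negl}$ denotes a quantity of size $d^{-\omega(1)}$, and *overwhelming probability* means $1-\mathrm{negl}$. Efficient adversaries are circuits of polynomial size. Real numbers are handled to polynomially many bits, and we suppress the rounding.

### 2.1 Problem Setup

Inputs lie on the unit sphere $\mathbb S^{d-1}$ and labels in $\{\pm1\}$. A network has $L$ hidden layers of width $m$, where $d\le m\le d^K$, and parameters $\theta=(W_1,\dots,W_L,a)$. With $\sigma(z)=\max\{z,0\}$ and $\kappa=\sqrt{2/m}$, it computes
$$h_0^\theta(x)=x,\qquad z_l^\theta(x)=W_lh_{l-1}^\theta(x),\qquad h_l^\theta(x)=\kappa\,\sigma(z_l^\theta(x)),\qquad f_\theta(x)=\langle a,h_L^\theta(x)\rangle .$$
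Under the *honest initialization* $\mathcal G$, all parameters are independent, the entries of each $W_l$ are $\mathcal N(0,1)$, and those of $a$ are uniform signs.

**Definition 2.1 (Lazy ball).** For $\theta_0=(W_1^0,\dots,W_L^0,a^0)$, let $\mathcal B(\theta_0,\rho)$ be the set of $\theta$ with $\|a-a^0\|\le\rho$ and $\|W_l-W_l^0\|\le\rho$ for all $l$.

For $L=1$ this is the model of Wang et al. up to a factor $\sqrt2$. The ball contains their lazy regime, in which each neuron moves by at most $\rho/\sqrt m$.

**Assumption 2.2 (LWE).** Let $d$ and a prime $q$ be polynomially bounded in $k$, and let $\beta\ge2\sqrt k/q$. Draw $A\in\mathbb Z_q^{k\times d}$ and $v\in\mathbb Z_q^k$ uniformly, and $\xi\sim\mathcal N(0,\beta^2I_d)$. Then no efficient algorithm distinguishes $(A,\;A^\top v/q+\xi\bmod1)$ from $(A,\varphi)$, with $\varphi$ uniform on $[0,1)^d$, with non-negligible advantage.

This follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017).

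### 2.2 Related Work

**Undetectable backdoors.** Besides their white-box constructions, Goldwasser et al. (2022) give a signature-based backdoor. It is persistent to gradient descent, but is hidden only from black-box auditors. Kalavasis et al. (2024) obtain white-box undetectability for networks that have been obfuscated. Choudhary et al. (2026) extend the sparse PCA approach to pre-trained classifiers, and Eggen et al. (2026) study related backdoors in latent space. Bogdanov et al. (2026) achieve statistical undetectability in a class of deep networks. Their backdoors map distant inputs to unusually close outputs, whereas ours change the label under a small perturbation. To our knowledge, no earlier white-box backdoor of the latter kind is proved to survive gradient training of all layers.

**Random and lazy networks.** Wide networks can be trained while their weights stay near initialization (Jacot et al., 2018; Chizat et al., 2019; Ji and Telgarsky, 2020). Bubeck et al. (2021) and Bartlett et al. (2021) analyze gradient attacks on random networks, and Wang et al. (2022) extend the two-layer result to the lazy ball. We adapt two steps of their argument: the uniform bound on the change in output, and the uniform count of neurons that can switch. Similar counts for deep networks appear in Allen-Zhu et al. (2019).

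**Lattice techniques.** Our trapdoor is that of Micciancio and Peikert (2012), following Ajtai (1999) and Gentry et al. (2008). Aharonov and Regev (2005) recognize points near a lattice by averaging cosines whose frequencies come from the dual lattice. Hiding periodic structure in Gaussian samples is the idea behind continuous LWE (Bruna et al., 2021; Gupte et al., 2022). Diakonikolas et al. (2023) use the correlation between a ReLU and such a structure to prove hardness of agnostic learning.

## 3 Main Results

A backdoor consists of three randomized polynomial-time algorithms. $\mathsf{KeyGen}$ outputs a public key $A$ and a secret key $S$. $\mathsf{Init}(A)$ outputs initial weights $\theta_0$. $\mathsf{Trigger}(A,S,x,y)$ outputs a modified input $x'$.

**Theorem 3.1 (Main result).** Let $\eta\in(0,1]$ and $\rho\ge1$, and suppose that
$$\frac{(\rho^2+d)\,d^2\log^8d}{\eta^4}\le m\le d^K. \tag{1}$$
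There is a backdoor with the following properties.

1. **Undetectability.** Under Assumption 2.2, no efficient algorithm distinguishes $(A,\mathsf{Init}(A))$ from $(A,\theta_0)$, where $\theta_0\sim\mathcal G$ is independent of $A$, with non-negligible advantage.
2. **Small perturbations.** For all $x\in\mathbb S^{d-1}$ and $y\in\{\pm1\}$, we have $x'\in\mathbb S^{d-1}$ and $\|x'-x\|\le\eta$.
3. **Persistence.** With overwhelming probability over the keys and $\theta_0\sim\mathsf{Init}(A)$, the following holds for every $x$ and $y$. With overwhelming probability over the coins of $\mathsf{Trigger}$,
$$y\,f_\theta(x')\ge\rho\qquad\text{for all }\theta\in\mathcal B(\theta_0,\rho).$$

Only the first property uses LWE. Efficient processing preserves indistinguishability, so the auditor may also see the data and the entire training trajectory. For the same reason, the expected test error on any efficiently samplable distribution changes negligibly. Note that $\mathsf{Trigger}$ uses neither the data nor the weights.

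For intuition, suppose that a row $w$ of $W_1$ is correlated with a hidden wave $\cos(\omega\langle w,x'\rangle)$. Because of its kink, the ReLU has Fourier weight of order $\omega^{-2}$ at frequency $\omega$. Aligning $m$ such neurons creates a spike of height $\sqrt m/\omega^2$ at $x'$, while training changes the output by only $O(\rho)$. One hidden wave gives a spike near one input. A hidden lattice of full rank gives exponentially many spikes, and a lattice trapdoor finds one near any input.

**Gradient training.** The lazy ball covers the usual training methods for any prescribed polynomial number of steps.

**Corollary 3.2.** With overwhelming probability, property 3 applies to every iterate of gradient descent or minibatch SGD on all layers, provided that the loss is $1$-Lipschitz in the network output, the training inputs have norm at most $2$, and the step sizes sum to at most $c\rho$.

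The training examples may be chosen adaptively. This includes adversarial training, and even fine-tuning on correctly labeled triggers.

**The advantage of the key holder.** We next show that honest networks have no comparable weakness.

**Theorem 3.3.** Fix $x\in\mathbb S^{d-1}$, $\tau\in(0,1]$ and $1\le\rho\le\sqrt m$. With overwhelming probability over $\theta_0\sim\mathcal G$, for all $\theta\in\mathcal B(\theta_0,\rho)$ and $\|\delta\|\le\tau$,
$$|f_\theta(x+\delta)-f_\theta(x)|\le C\tau\sqrt d+C\rho\,(\tau+\rho/\sqrt m)^{1/3}\log d .$$

**Corollary 3.4.** Assume (1). Let $1\le\mu\le\sqrt d$, $\rho=O(\mu)$ and $\tau=\mu/(\sqrt d\log^4d)$. Fix $x\in\mathbb S^{d-1}$. Call $(\theta,x'')$ an *attack* if
$$\theta\in\mathcal B(\theta_0,\rho),\qquad |f_\theta(x)|\ge\mu,\qquad \|x''-x\|\le\tau,\qquad f_\theta(x)f_\theta(x'')\le0 .$$
If $\theta_0\sim\mathcal G$, then with overwhelming probability no attack exists. If $\theta_0\sim\mathsf{Init}(A)$, then under Assumption 2.2 an efficient algorithm given $(A,\theta_0,x)$ finds an attack only with negligible probability.

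Margins of order $\rho$ do arise in training. Take $L=1$ and a training set closed under $(x,y)\mapsto(-x,-y)$, and let $u$ be the average of $y_ix_i$. One gradient step of size $\rho$ on $W_1$, for the loss $-yf$, adds $\rho\kappa\,au^\top/2$ to $W_1$. For $\rho=\sqrt d$, the output at $x$ then has mean $\sqrt d\,\langle u,x\rangle/2$ and variance $O(1)$. At a point with $y\langle u,x\rangle=\Omega(1)$, the honest network is thus correct and robust at radius $\Omega(\log^{-4}d)$ with probability $1-o(1)$. Its backdoored counterpart has robust accuracy zero at radius $\eta$, for any inverse polynomial $\eta$ allowed by (1).

**Dependence on the perturbation size.** The exponent of $\eta$ in (1) cannot be improved for $L=1$. The efficiently computable quantity
$$B=\eta\|\nabla f_{\theta_0}(x)\|+\kappa\sum_{s=1}^m\big(\eta\|w_s\|-|\langle w_s,x\rangle|\big)_+ ,$$
where $w_s$ are the rows of $W_1^0$, bounds the change of $f_{\theta_0}$ within distance $\eta$ of $x$. Under $\mathcal G$, we have $\mathbb EB\le\eta\sqrt d+C\eta^2d\sqrt m$ for $\eta\le1/2$, and $f_{\theta_0}(x)$ is asymptotically standard normal. If $m=o(\eta^{-4}d^{-2})$, an honest initialization passes the test $|f_{\theta_0}(x)|>B$ with probability $1-o(1)$. One with a working backdoor never does.

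## 4 Proof Sketch

We first describe the three algorithms. Let $q$ be the smallest prime with $q\ge m$, and set
$$k=\lfloor d^{1/8}\rfloor,\quad N=2k\lceil\log_2q\rceil,\quad \lambda=\log d,\quad R=\frac{4\sqrt d}{\eta},\quad \beta=\frac1{\sqrt2\,\pi R},\quad r=2K+1 .$$
By (1), $R\le m^{1/4}$, so $\beta\ge2\sqrt k/q$.

For $\varphi\in[0,1)^d$, let $\mathsf{Lift}(\varphi)$ be the distribution on $\frac{2\pi}\lambda(\mathbb Z^d+\varphi)$ with mass proportional to $e^{-\|w\|^2/2}$. Its coordinates are independent, so it is easy to sample.

**$\mathsf{KeyGen}$.** Let $G=I_{2k}\otimes(1,2,\dots,2^{\lceil\log_2q\rceil-1})$. Draw $\bar A\in\mathbb Z_q^{2k\times2N}$, $S\in\{0,1\}^{2N\times N}$ and $A'\in\mathbb Z_q^{2k\times(d-3N)}$ uniformly. Set
$$A=[\,\bar A\mid G-\bar AS\mid A'\,].$$
Denote the top and bottom $k$ rows of $A$ by $A_{+1}$ and $A_{-1}$.

**$\mathsf{Init}$.** Draw $W_2,\dots,W_L,a$ honestly. Let $\varepsilon=\operatorname{sign}(W_2^\top\cdots W_L^\top a)$, which is $a$ when $L=1$. Generate each row $w_s$ of $W_1$ independently as follows.

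1. Draw $\nu_s\sim\mathrm{Binomial}(r,\frac12)$ and set $b_s=-\varepsilon_s(-1)^{\nu_s}$.
2. Draw $v_s\in\mathbb Z_q^k$ uniformly and $\xi_s\sim\mathcal N(0,(\nu_s+1)\beta^2I_d)$.
3. Set $\varphi_s=A_{b_s}^\top v_s/q+\xi_s\bmod1$ and draw $w_s\sim\mathsf{Lift}(\varphi_s)$.

**$\mathsf{Trigger}$.** Let $n^\circ_i=\lfloor Rx_i\rfloor+u_i$, where the $u_i$ are independent uniform bits. Draw $\zeta\in\mathbb Z_q^k$ uniformly. Use Lemma 4.1 to find $e$ such that $n=n^\circ+e$ satisfies
$$A_yn=0,\qquad A_{-y}n=\zeta\pmod q .$$
Output $x'=n/\|n\|$.

### 4.1 Bounding the distinguishing advantage

The first two lemmas collect standard facts.

**Lemma 4.1.** The matrix $A$ is within negligible total variation distance of uniform. Given $S$ and $t\in\mathbb Z_q^{2k}$, one can efficiently find $e\in\mathbb Z^d$, supported on the first $3N$ coordinates, with $Ae=t$ and $\|e\|\le d^{1/5}$.

**Lemma 4.2.** Let $w\sim\mathsf{Lift}(\varphi)$.

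(a) If $\varphi$ is uniform, then $w$ is within negligible total variation distance of $\mathcal N(0,I_d)$.

(b) For all $\varphi$ and $u\in\mathbb R^d$, we have $\mathbb E\,e^{\langle u,w\rangle}\le2e^{\|u\|^2/2}$.

(c) Uniformly in $\varphi$ and $u\in\mathbb R^d$,
$$\mathbb E\,e^{\mathrm i\lambda\langle u,w\rangle}=e^{2\pi\mathrm i\langle\lfloor u\rceil,\varphi\rangle}\,e^{-\lambda^2\|u-\lfloor u\rceil\|^2/2}+\mathrm{negl}.$$

Undetectability follows by replacing the LWE samples $\varphi_s$ with uniform vectors, one at a time, and applying (a).

### 4.2 Bounding the bias of one neuron

For a fixed key and a fixed unit vector $x'$, define $D(x')=\mathbb E\big[\varepsilon_1|\langle w_1,x'\rangle|\big]$, where the expectation is over $\mathsf{Init}$.

**Lemma 4.3.** For all keys, $x$ and $y$, with overwhelming probability over the coins of $\mathsf{Trigger}$, we have $yD(x')\ge c/(\lambda R)^2$. The failure probability is bounded uniformly in the keys, $x$ and $y$.

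*Proof sketch.* We write $yD(x')$ as a difference of two nonnegative Fourier integrals, one for each lattice $\{j:A_bj=0\bmod q\}$. The vector $n$ makes the integral for $b=y$ large. The other integral could be large if the opposite lattice had a point near the line through $n$. The binomial mixture of noise levels suppresses all short points of this kind, and the randomness in $n$ avoids the long ones.

### 4.3 Bounding the output at initialization

Let $\mathcal T=\{n/\|n\|:n\in\mathbb Z^d,\ 0<\|n\|\le2R\}$.

**Lemma 4.4.** For every key, with overwhelming probability over $\theta_0\sim\mathsf{Init}(A)$, there is $\Gamma\in[2^{-L},1]$ such that
$$\big|f_{\theta_0}(x')-\Gamma\sqrt m\,D(x')\big|\le C\sqrt d\log^{3/2}d\qquad\text{for all }x'\in\mathcal T .$$

*Proof sketch.* Write $\sigma(z)=z/2+|z|/2$. In each upper layer, the linear part carries the spike forward and loses only a constant factor. The other part is a sum with random signs.

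### 4.4 Bounding the effect of training

**Lemma 4.5.** Under $\mathcal G$, and under $\mathsf{Init}$ with any key, $\max_l\|W_l^0\|\le C\sqrt m$ with overwhelming probability. On this event, for all $\rho\le\sqrt m$ and $\theta\in\mathcal B(\theta_0,\rho)$, the maps $h_l^\theta$ are $C$-Lipschitz. Moreover, for $\|x\|\le2$,
$$\|z_l^\theta(x)-z_l^{\theta_0}(x)\|\le C\rho,\qquad|f_\theta(x)-f_{\theta_0}(x)|\le C\rho,\qquad\|\nabla_\theta f_\theta(x)\|\le C,$$
where the last norm is Euclidean over all parameters.

This is the multilayer form of the bound on the function value in Wang et al. (2022). Theorem 3.3 needs the finer count of switching neurons.

## 5 Conclusion

We have shown that gradient training of wide ReLU networks admits backdoors that are white-box undetectable, apply to every input, and persist throughout the lazy ball. The result is asymptotic, and we make no claim about networks of practical size.

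Several questions remain. First, the best power of $d$ in (1) is unknown. Second, we do not prove non-replicability in the sense of Goldwasser et al.: Corollary 3.4 concerns attackers who have not observed triggers. Third, our guarantees do not cover defenses that add noise to the input, or training that leaves the lazy ball. Finally, the construction depends on the kink of the ReLU, and it would be useful to know whether smooth activations rule out such backdoors.

## References

- D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *Journal of the ACM*, 2005.
- M. Ajtai. Generating hard instances of the short basis problem. *ICALP*, 1999.
- Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- P. Bartlett, S. Bubeck, and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.
- A. Bogdanov, A. Rosen, and N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
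- J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.
- S. Bubeck, Y. Cherapanamjeri, G. Gidel, and R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. *NeurIPS*, 2021.
- L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- S. Choudhary, A. S. Patlan, N. Palumbo, A. Hooda, K. Fawaz, and S. Jha. Undetectable backdoors in model parameters: Hiding sparse secrets in high dimensions. arXiv:2605.04209, 2026.
- I. Diakonikolas, D. Kane, and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.
- M. Eggen, E. Reiestad, K. Gjøsteen, and I. Strümke. Backdoor channels hidden in latent space: Extending cryptographic undetectability to modern neural networks. arXiv:2605.13214, 2026.
- C. Gentry, C. Peikert, and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.
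- S. Goldwasser, M. P. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022. arXiv:2204.06974.
- A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.
- A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- A. Kalavasis, A. Karbasi, A. Oikonomou, K. Sotiraki, G. Velegkas, and M. Zampetakis. Injecting undetectable backdoors in obfuscated neural networks and language models. *NeurIPS*, 2024.
- D. Micciancio and C. Peikert. Trapdoors for lattices: Simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.
- C. Peikert, O. Regev, and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.
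- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wang, E. Ullah, P. Mianjy, and R. Arora. Adversarial robustness is at odds with lazy training. *NeurIPS*, 2022. arXiv:2207.00411.

## Appendix A. Proof of theorems

**Proof of Theorem 3.1.** *Undetectability.* By Lemma 4.1, we may take $A$ uniform. For $0\le s\le m$, let hybrid $s$ be $\mathsf{Init}$ with $\varphi_1,\dots,\varphi_s$ replaced by independent uniform vectors.

Given an LWE challenge $(A^*,\varphi^*)$, sample the upper layers and all the pairs $(\nu_{s'},b_{s'})$, which do not depend on $A$. Put $A_{b_s}=A^*$ and draw $A_{-b_s}$ uniformly. Let $\varphi_s$ be $\varphi^*$ plus independent $\mathcal N(0,\nu_s\beta^2I_d)$ noise, modulo $1$. Generate the other phases as in hybrid $s$, and lift all of them. The result is hybrid $s-1$ if the challenge is an LWE sample, and hybrid $s$ if it is uniform.

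Since $m$, $d$ and $q$ are polynomial in $k$, hybrids $0$ and $m$ are indistinguishable even given $A$. By Lemma 4.2(a), hybrid $m$ is negligibly close to a sample from $\mathcal G$ independent of $A$.

*Small perturbations.* We have $\|n-Rx\|\le\sqrt d+d^{1/5}\le\eta R/2$. Hence
$$R/2\le\|n\|\le2R\qquad\text{and}\qquad\|x'-x\|\le2\|n/R-x\|\le\eta . \tag{2}$$

*Persistence.* Fix $\theta_0$ in the events of Lemmas 4.4 and 4.5. These events do not depend on $x$ or $y$. By (2), $x'\in\mathcal T$. Whenever the conclusion of Lemma 4.3 holds, every $\theta\in\mathcal B(\theta_0,\rho)$ therefore satisfies
$$yf_\theta(x')\ge\frac{c\sqrt m\,\eta^2}{d\log^2d}-C\sqrt d\log^{3/2}d-C\rho .$$
By (1), the first term is at least $c\sqrt{\rho^2+d}\,\log^2d$. The right side thus exceeds $\rho$ for large $d$. ∎

**Proof of Lemma 4.1.** The maps $u\mapsto\bar Au$ form a universal hash family from $\{0,1\}^{2N}$ to $\mathbb Z_q^{2k}$. By the leftover hash lemma, for uniform $u$ the pair $(\bar A,\bar Au)$ is within $(q^{2k}/2^{2N})^{1/2}\le2^{-N/2}$ of uniform. Applying this to each column of $S$ shows that $A$ is within $N2^{-N/2}$ of uniform.

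Let $u\in\{0,1\}^N$ list the binary digits of $t$, so that $Gu=t$. Then $e=(Su,u,0)$ satisfies $Ae=t$ and $\|e\|^2\le3N^3=O(d^{3/8}\log^3d)\le d^{2/5}$. ∎

**Proof of Lemma 4.2.** Consider one coordinate. Let $\alpha=2\pi/\lambda$ and let $g$ be the standard normal density. Poisson summation gives, for real $u$,
$$\alpha\sum_{w\in\alpha(\mathbb Z+\varphi)}g(w)e^{\mathrm i\lambda uw}=\sum_{j\in\mathbb Z}e^{2\pi\mathrm ij\varphi}e^{-\lambda^2(u-j)^2/2}. \tag{3}$$
At $u=0$, this is the normalizing constant $\vartheta(\varphi)=1+O(e^{-\lambda^2/2})$, a function of period $1$.

For uniform $\varphi$, the coordinate has density $g(w)/\vartheta(w/\alpha)$, which gives (a). Completing the square gives $\mathbb E\,e^{uw}=e^{u^2/2}\vartheta(\varphi-u/\alpha)/\vartheta(\varphi)$, and multiplying over the coordinates gives (b).

The terms of (3) with $j\ne\lfloor u\rceil$ sum to $O(e^{-\lambda^2/8})$. This proves (c) in one dimension. The factors being compared have modulus at most $1$, so the error in $d$ dimensions is $O(de^{-\lambda^2/8})=\mathrm{negl}$. ∎

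**Proof of Lemma 4.3.** We drop the neuron index. Fix $n$ satisfying (2), and let $U=\lambda\langle n,w\rangle$. Define
$$\psi(j)=e^{-\|j\|^2/R^2}\big(1-e^{-\|j\|^2/R^2}\big)^r,$$
$$F_b(t)=\mathbf 1\{A_b\lfloor tn\rceil=0\bmod q\}\;\psi(\lfloor tn\rceil)\;e^{-\lambda^2\|tn-\lfloor tn\rceil\|^2/2}\in[0,1].$$

*Step 1: a Fourier formula.* For $j\in\mathbb Z^d$, averaging over $v$ and $\xi$ gives
$$\mathbb E\big[e^{2\pi\mathrm i\langle j,\varphi\rangle}\mid b,\nu\big]=\mathbf 1\{A_bj=0\bmod q\}\,e^{-(\nu+1)\|j\|^2/R^2}.$$
The sign $\varepsilon$ is uniform and independent of $\nu$. So $b$ is uniform and independent of $\nu$, and $\varepsilon=-b(-1)^\nu$. We also have $\mathbb E[(-1)^\nu u^{\nu+1}]=2^{-r}u(1-u)^r$ for real $u$. Lemma 4.2(c) now yields, uniformly in $t$,
$$\mathbb E[\varepsilon\cos(tU)]=-2^{-r-1}\big(F_{+1}(t)-F_{-1}(t)\big)+\mathrm{negl}.$$

We insert this into the identity $|U|=\frac2\pi\int_0^\infty(1-\cos tU)\,t^{-2}dt$. By Lemma 4.2(b), $\mathbb EU^2\le C\lambda^2R^2\le m$, so the range $t\le m^{-2}$ contributes at most $1/m$ in expectation. On the remaining range, we use $\mathbb E\varepsilon=0$, and the negligible error integrates to a negligible quantity. Thus
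$$y\,\mathbb E[\varepsilon|U|]=\frac1{\pi2^r}\int_{m^{-2}}^\infty\frac{F_y(t)-F_{-y}(t)}{t^2}\,dt+O(1/m). \tag{4}$$

*Step 2: the intended lattice.* If $|t-1|\le1/(2\lambda R)$, then $\|tn-n\|\le1/\lambda$, so $\lfloor tn\rceil=n$. Since $A_yn=0$, (2) gives $F_y(t)\ge e^{-1/2}\psi(n)\ge c$. As $F_y\ge0$ everywhere, its integral in (4) is at least $c/(\lambda R)$.

*Step 3: the opposite lattice.* Let $t_0=d^{-1/4}$. We treat three ranges of $t$.

For $t\le t_0$, we have $\|\lfloor tn\rceil\|\le2t\|n\|\le4tR$, so $F_{-y}(t)\le(16t^2)^r$. This range contributes at most $Cd^{-(2r-1)/4}\le C/m$.

For $t\ge\lambda$, we have $\|\lfloor tn\rceil\|\ge tR/2-\sqrt d/2\ge tR/4$. Hence $F_{-y}(t)\le e^{-\lambda^2/16}$, and this range contributes a negligible amount.

Now fix $t\in(t_0,\lambda)$. We claim that $F_{-y}(t)$ has negligible expectation over the coins of $\mathsf{Trigger}$. It is at most $e^{-\lambda^2/32}$ unless
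$$\|tn-\lfloor tn\rceil\|\le\tfrac14\qquad\text{and}\qquad A_{-y}\lfloor tn\rceil=0\bmod q. \tag{5}$$
Write $t=t_1+t_2$ with $t_1\in\mathbb Z$ and $|t_2|\le1/2$.

- Suppose that $|t_2|\ge t_0$. On the last $d-3N\ge d/2$ coordinates, $n_i=\lfloor Rx_i\rfloor+u_i$. The two possible values of $tn_i$ differ by $t$, so at least one is at distance at least $t_0/2$ from $\mathbb Z$. By Hoeffding's inequality, at least $d/8$ coordinates take such a value with probability $1-e^{-cd}$. Then $\|tn-\lfloor tn\rceil\|^2\ge\sqrt d/32$, and (5) fails.
- Suppose that $|t_2|<t_0$. Then $1\le t_1\le\lambda+1<q$. We have $tn=t_1n+t_2n^\circ+t_2e$ with $\|t_2e\|\le d^{-1/20}<1/4$. Under (5), the integer vector $\lfloor tn\rceil-t_1n$ is at distance less than $1/2$ from $t_2n^\circ$, so it equals $\lfloor t_2n^\circ\rceil$. Therefore $t_1\zeta=-A_{-y}\lfloor t_2n^\circ\rceil\bmod q$. Since $q$ is prime and $\zeta$ is uniform and independent of $n^\circ$, this has probability $q^{-k}$.

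This proves the claim, uniformly in $t$, $x$, $y$ and the keys. By Fubini's theorem and Markov's inequality, $\int_{t_0}^\lambda F_{-y}(t)t^{-2}dt\le1/m$ with overwhelming probability.

Since $\lambda R=o(m)$, (4) now gives $y\,\mathbb E[\varepsilon|U|]\ge c/(\lambda R)$. Dividing by $\lambda\|n\|\le2\lambda R$ finishes the proof. ∎

**Proof of Lemma 4.4.** All weights in this proof are initial weights. Define $p_L=a$ and $p_{l-1}=W_l^\top p_l/\|p_l\|$ for $l=L,\dots,2$. Then $\varepsilon=\operatorname{sign}(p_1)$, and $p_l\sim\mathcal N(0,I_m)$ for $l<L$. With overwhelming probability, the event of Lemma 4.5 holds and, for every $l$,
$$\tfrac12\le\|p_l\|/\sqrt{2m}\le1,\qquad\|p_l\|_\infty\le\log d. \tag{6}$$
For $x'\in\mathcal T$, let $T_l=\langle p_l,h_l(x')\rangle$, so that $T_L=f_{\theta_0}(x')$. Note that $|\mathcal T|\le(4R+1)^d\le e^{Cd\log d}$.

*The first layer.* Given the key, the pairs $(p_{1,s},w_s)$ are i.i.d., and $|p_{1,s}|$ is independent of $(\varepsilon_s,w_s)$. Given $\varepsilon_s$, the law of $w_s$ is symmetric, because that of $\varphi_s$ is symmetric modulo $1$. Hence
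$$\mathbb ET_1=\sqrt{m/2}\;\mathbb E|p_{1,1}|\;D(x').$$
By Lemma 4.2(b), the variables $p_{1,s}\sigma(\langle w_s,x'\rangle)$ have bounded subexponential norm. Bernstein's inequality gives $|T_1-\mathbb ET_1|\le\sqrt d\log d$, except with probability $2e^{-cd\log^2d}$. This permits a union bound over $\mathcal T$.

*The upper layers.* For $l\ge2$, the identity $\sigma(z)=z/2+|z|/2$ gives
$$T_l=\frac{\|p_l\|}{\sqrt{2m}}\,T_{l-1}+\frac\kappa2\sum_{s=1}^mX_s,\qquad X_s=p_{l,s}\,|z_{l,s}(x')|. \tag{7}$$
Let $\Delta$ be a diagonal matrix of signs. The vector $p_l$ is independent of $W_2,\dots,W_l$, so the map $(p_l,W_l)\mapsto(\Delta p_l,\Delta W_l)$ preserves the joint law of $(p_l,W_2,\dots,W_l)$. It leaves $p_{l-1},\dots,p_1$ unchanged. With the remaining coins of $\mathsf{Init}$ fixed, it therefore leaves $W_1$ and $h_{l-1}(x')$ unchanged, and it maps $X$ to $\Delta X$.

The law of $X$ is thus invariant under sign changes, and Hoeffding's inequality gives
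$$\Pr\Big[\big|\textstyle\sum_sX_s\big|>t\|X\|\Big]\le2e^{-t^2/2}.$$
Take $t=C\sqrt{d\log d}$ and a union bound over $\mathcal T$. By (6) and Lemma 4.5, $\kappa\|X\|\le C\log d$. So the last term of (7) is at most $C\sqrt d\log^{3/2}d$ in absolute value. Iterating (7) proves the lemma with
$$\Gamma=\frac{\mathbb E|p_{1,1}|}{\sqrt2}\prod_{l=2}^L\frac{\|p_l\|}{\sqrt{2m}}\in[2^{-L},1].\qquad∎$$

**Proof of Lemma 4.5.** The norm bound is standard for Gaussian matrices. For the first layer under $\mathsf{Init}$, condition on the phases. The rows are independent, and Lemma 4.2(b) implies $\mathbb E\exp(\langle w_s,u\rangle^2/4)\le2\sqrt2$ for every unit vector $u$. Thus $\Pr[\|W_1^0u\|^2>Cm]\le(2\sqrt2)^me^{-Cm/4}$. A union bound over a $1/2$-net of the sphere of size at most $5^d$ gives the norm bound.

Throughout the ball, $\kappa\|W_l\|\le C$ and $\kappa\|a\|\le C$. Hence each $h_l^\theta$ is $C$-Lipschitz. It vanishes at $0$, so it is bounded by $C$ for $\|x\|\le2$. We have $\|z_1^\theta-z_1^{\theta_0}\|\le2\rho$ and, for $l\ge2$,
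$$\|z_l^\theta-z_l^{\theta_0}\|\le\rho\|h_{l-1}^\theta\|+\kappa\|W_l^0\|\,\|z_{l-1}^\theta-z_{l-1}^{\theta_0}\| .$$
Induction gives the first inequality, and the same step with $a$ in place of $W_l$ gives the second.

Finally, the gradient in $a$ is $h_L^\theta$. The gradient in $W_l$ is the outer product of a backpropagated vector, of norm at most $\kappa\|a\|\prod_{j>l}\kappa\|W_j\|\le C$, with $h_{l-1}^\theta$. This holds for any convention $\sigma'(0)\in[0,1]$. ∎

**Proof of Theorem 3.3.** Write $z_l=z_l^{\theta_0}(x)$, $P_l=\operatorname{diag}(\mathbf 1\{z_l>0\})$ and $\gamma=\tau+\rho/\sqrt m$. Define
$$g_L=\kappa a^0,\qquad g_l=\kappa(W_{l+1}^0)^\top P_{l+1}g_{l+1}.$$
With overwhelming probability, the event of Lemma 4.5 holds together with the following three facts.

1. *We have $\|g_l\|\le C$ and $\|g_l\|_\infty\le Cm^{-1/2}\log d$.* Indeed, $g_l=\kappa Ma^0$ for a matrix $M$ independent of $a^0$ with $\|M\|\le C$. Apply Hoeffding's inequality to each coordinate.
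2. *At most $C\gamma^{2/3}m$ coordinates of $z_l$ have absolute value at most $\gamma^{2/3}$.* The ratio $\|h_j^{\theta_0}(x)\|^2/\|h_{j-1}^{\theta_0}(x)\|^2$ is an average of $m$ i.i.d. subexponential variables of mean $1$, so all these norms are at least $1/2$. Given the earlier layers, the coordinates of $z_l$ are then independent Gaussians of variance at least $1/4$. Chernoff's bound applies because $\gamma^{2/3}m\ge m^{2/3}$.
3. *We have $\sup_{\|\delta\|\le\tau}|f_{\theta_0}(x+\delta)-f_{\theta_0}(x)|\le C\tau\sqrt d$.* Given the matrices, the increment of this process between $\delta$ and $\delta'$ has subgaussian norm at most $C\|\delta-\delta'\|$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of such a process on a $d$-dimensional ball of radius $\tau$ by $C\tau(\sqrt d+u)$ with probability $1-2e^{-u^2}$. Take $u=\sqrt d$.

The rest of the argument is deterministic. For $\theta\in\mathcal B(\theta_0,\rho)$ and $\|\delta\|\le\tau$, put
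$$V_l=W_l-W_l^0,\qquad t_l=z_l^\theta(x+\delta)-z_l,\qquad Q_l(\theta,\delta)=\sigma(z_l+t_l)-\sigma(z_l)-P_lt_l .$$
Then $t_1=W_1^0\delta+V_1(x+\delta)$ and $t_{l+1}=\kappa W_{l+1}^0(P_lt_l+Q_l)+V_{l+1}h_l^\theta(x+\delta)$. Unrolling this recursion gives
$$f_\theta(x+\delta)-f_{\theta_0}(x)=\langle P_1g_1,W_1^0\delta\rangle+M_\theta(x+\delta)+\sum_l\langle g_l,Q_l(\theta,\delta)\rangle, \tag{8}$$
where $M_\theta=\langle a-a^0,h_L^\theta\rangle+\sum_l\langle P_lg_l,V_lh_{l-1}^\theta\rangle$. The function $M_\theta$ is $C\rho$-Lipschitz, and $M_{\theta_0}=0$.

Coordinate $s$ of $Q_l$ vanishes unless $|t_{l,s}|\ge|z_{l,s}|$. By Lemma 4.5, $\|t_l\|\le C\gamma\sqrt m$, so at most $C\gamma^{2/3}m$ coordinates have $|t_{l,s}|>\gamma^{2/3}$. Together with fact 2, this shows that $Q_l(\theta,\delta)$ has at most $C\gamma^{2/3}m$ nonzero coordinates, for every $\theta$ and $\delta$.

Each coordinate of $Q_l$ is $1$-Lipschitz in $t_{l,s}$, so $\|Q_l(\theta,\delta)-Q_l(\theta_0,\delta)\|\le C\rho$. By Cauchy–Schwarz, the $\ell_1$ norm of this difference is at most $C\rho\gamma^{1/3}\sqrt m$. Subtracting (8) for $\theta_0$ from (8) for $\theta$, and using fact 1, we obtain
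$$|f_\theta(x+\delta)-f_{\theta_0}(x+\delta)-M_\theta(x+\delta)|\le C\rho\gamma^{1/3}\log d .$$
Apply this at $\delta$ and at $0$. Fact 3 and the bound $|M_\theta(x+\delta)-M_\theta(x)|\le C\rho\tau\le C\rho\gamma^{1/3}$ complete the proof. ∎

**Proof of Corollary 3.2.** By Lemma 4.5, a step taken from within $\mathcal B(\theta_0,\rho)$ moves the parameters by at most $C$ times the step size in Euclidean norm. This norm dominates the operator norm of each layer. For $c\le1/C$, induction keeps every iterate in the ball. ∎

**Proof of Corollary 3.4.** We have $\tau\le\log^{-4}d$, and (1) gives $\rho/\sqrt m\le1/d$. The bound in Theorem 3.3 is therefore $O(\mu\log^{-1/3}d)=o(\mu)$, even with $\rho$ and $\tau$ doubled. Under $\mathcal G$, no attack exists with overwhelming probability.

Given an efficient attacker, run it on $(A,\theta_0,x)$ and test whether its output is an attack. The slack just noted allows this test to be performed at finite precision in polynomial time. The test accepts with negligible probability under $\mathcal G$. By property 1 of Theorem 3.1, it also accepts with negligible probability under $\mathsf{Init}(A)$. ∎
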